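\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Solving separable convex optimization problems:\\ Staggered prediction-correction framework and sharp KKT complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The faster prediction-correction framework of Zhang, Xia and Li [arXiv:2304.02465] has an $O(1/t)$ non-ergodic rate for the primal-dual gap and an $O(1/t^2)$ pointwise rate, but no bound on the KKT residual. We present a staggered framework that keeps both rates and also bounds the KKT residual of the last iterate. For $m$ blocks it gives a Gauss--Seidel algorithm whose residual after $N$ block subproblems is at most $\sqrt{m(m^2-1)/3}\,R/(N-m+1)$, where $R$ is the initial distance to a solution. The leading constant is smaller than that of Halpern-accelerated ADMM by a factor greater than $\sqrt3$. For monotone blocks it is optimal among all deterministic methods, even those that choose their penalties and block order adaptively. For convex blocks it is within a factor $8/7$ of optimal. For convex problems with separate primal and dual tolerances, we also determine the number of block visits required, with its exact leading constant.
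\end{abstract}

\section{Introduction}
The prediction-correction framework of He and Yuan \cite{HY12} reduces the analysis of the alternating direction method of multipliers (ADMM), and of many related methods, to two matrix inequalities. Zhang, Xia and Li \cite{ZXL} added an extrapolation step. After $t$ iterations, their last iterate has primal-dual gap $O(1/t)$, and the squared difference of consecutive iterates is $O(1/t^2)$. They left the KKT residual for future work. This paper studies how fast that residual can be reduced, including the constant. We use the same two model problems.

\begin{example}
For $m\ge2$, closed proper convex $f_i:\R^{n_i}\to\R\cup\{+\infty\}$, $A_i\in\R^{l\times n_i}$ and $b\in\R^l$, consider
\begin{equation}\label{P1}\tag{P1}
\min\Big\{\sum_{i=1}^m f_i(x_i):\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\}.
\end{equation}
Here $w=(x_1,\dots,x_m,\lambda)$, $\theta(w)=\sum_if_i(x_i)$ and $F(w)=(-A_1^T\lambda,\dots,-A_m^T\lambda,Ax-b)$.
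\end{example}

\begin{example}
For closed proper convex $f$ and $g$, consider
\begin{equation}\label{P2}\tag{P2}
\min_x\max_y\ \{f(x)-y^TAx-g(y)\}.
\end{equation}
Here $w=(x,y)$, $\theta(w)=f(x)+g(y)$ and $F(w)=(-A^Ty,Ax)$.
\end{example}

In both examples $F$ is affine and its linear part $K$ is skew-symmetric. The KKT system is $0\in T(w):=B(w)+F(w)$, where $B=\partial\theta$ acts block by block. The primal-dual gap is
\[
\Gap(\hat w,w)=\theta(\hat w)-\theta(w)+(\hat w-w)^TF(w).
\]
We also consider \eqref{P1} with \emph{monotone blocks}. This is the same inclusion with arbitrary maximal monotone operators $B_i$ in place of $\partial f_i$.

Splitting methods access block $i$ through the subproblem
\begin{equation}\label{call}
0\in B_i(x_i)+\mu A_i^T(A_ix_i-z),\qquad \mu>0,\ z\in\R^l.
\end{equation}
In the convex case this is the minimization of $f_i(x_i)+\frac\mu2\|A_ix_i-z\|^2$. Solving \eqref{call} once is a \emph{call}. A run of consecutive calls to one block is a \emph{visit}. We assume throughout that $T$ has a zero $w^*$ and that the subproblems we use are solvable.

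For \eqref{P1}, define the primal and dual residuals
\[
r_P(w)=\|Ax-b\|,\qquad r_D(w)=\inf\Big\{\Big(\sum_i\|p_i-\lambda\|^2\Big)^{1/2}:\ A_i^Tp_i\in B_i(x_i)\ \ \forall i\Big\},
\]
with $\inf\emptyset=+\infty$. Then $\dist(0,T(w))^2\le r_P^2+\max_i\|A_i\|^2r_D^2$, with equality when all $A_i=I$. For $\beta>0$ put
\[
\Res_\beta(w)^2=\beta\, r_P(w)^2+\frac{r_D(w)^2}{\beta},\qquad \|w\|_\beta^2=\beta\sum_i\|A_ix_i\|^2+\frac{\|\lambda\|^2}{\beta}.
\]

Non-ergodic $O(1/t)$ rates for the objective value and feasibility were obtained in \cite{LL,ST}. Rates of this order for the KKT residual come from Halpern's iteration \cite{Hal}. Its tight residual bound is due to Lieder \cite{Lie} and Kim \cite{Kim}, and Park and Ryu \cite{PR} proved it optimal for a single nonexpansive map. It has been applied to ADMM and primal-dual methods in \cite{Kim,LCYW,SYZZ,ZYS}. The closest result to ours is by Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ}. They show that Halpern-accelerated linearized ADMM has the exact minimax KKT residual among linear-span methods whose oracle is one complete ADMM iteration with a fixed penalty.

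These optimality results treat a sweep over the blocks as indivisible. They do not cover methods that intervene between two subproblems, change the penalty, or reorder the blocks. For separate proximal oracles, Woodworth and Srebro \cite{WS} determined the deterministic complexity of the objective error of finite sums, up to constant factors. We are not aware of a sharp constant for the multi-block KKT residual in the model \eqref{call}. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Bounds for \eqref{P1} after $N=mt$ calls, with $R=\|w^0-w^*\|_\beta$. Explicit entries are leading terms as $t\to\infty$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
 & Primal-dual gap & KKT residual\\\hline
He and Yuan \cite{HY12,HY15}, He et al.\ \cite{HXY} & $O(1/t)$, ergodic & $O(1/\sqrt t)$\\\hline
Zhang, Xia and Li \cite{ZXL} & $O(1/t)$, non-ergodic & --\\\hline
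Halpern-accelerated ADMM (Remark \ref{r:hpr}) & $O(1/t)$, non-ergodic & $\sqrt m\,R/t$\\\hline
\textbf{This paper}, algorithm & $O(1/t)$, non-ergodic & $\sqrt{(m^2-1)/(3m)}\,R/t$\\\hline
\textbf{This paper}, lower bound, monotone & & $\sqrt{(m^2-1)/(3m)}\,R/t$\\\hline
\textbf{This paper}, lower bound, convex & & $\frac78\sqrt{(m^2-1)/(3m)}\,R/t$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} Throughout the paper,
\[
h:=\sqrt{\frac{12}{m(m^2-1)}} .
\]
\begin{itemize}
\item[1.] Section \ref{S3} gives a framework in which every block has its own weight and the subgradients are extrapolated together with the iterates. Under semidefinite versions of the conditions of \cite{ZXL}, it gives both rates of that paper and an $O(1/t)$ KKT residual. With equal weights it is a Halpern iteration. The gain over existing methods comes from unequal weights.
\item[2.] Section \ref{S42} gives a Gauss--Seidel algorithm for \eqref{P1} whose last iterate after $N$ calls satisfies
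\[
\Res_\beta\le\frac{2R}{h(N-m+1)} .
\]
In the worst case over convex problems, it is asymptotically more than $1.5$ times as fast as every deterministic Jacobi method.
\item[3.] Section \ref{S5} shows that every deterministic method with $N$ visits has worst-case residual at least $2R/(hN+3)$ for monotone blocks, and at least $\frac74R/(hN+3)$ for convex blocks. The order, the penalties and the output may depend arbitrarily on earlier answers.
\item[4.] For convex problems and the stopping rule $r_P\le\eps_P$, $r_D\le\eps_D$, the minimax number $N^*$ of visits satisfies
\[
\Big|\,hN^*-\Big(\frac{R_x}{\eps_P}+\frac{R_\lambda}{\eps_D}\Big)\Big|\le3,
\]
where $R_x$ and $R_\lambda$ bound the initial primal and dual distances. This upper bound uses several calls per visit. With one call per visit we lose a factor of at most $(1+\sqrt2)/2$.
\end{itemize}
The lower bounds concern deterministic methods in sufficiently high dimension. They do not apply to random block selection, which is known to improve the dependence on $m$ for the objective error \cite{WS}.

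\section{He and Yuan's framework and its faster version}
We number the steps from $k=1$. Given matrices $L$, $Q$ and $M$, the framework of He and Yuan is as follows.
\begin{framed}
\noindent\textbf{[Prediction step.]} Find $\widetilde w^k$ with
\begin{equation}\label{PS}\tag{PS}
0\in T(\widetilde w^k)+L^TQ(L\widetilde w^k-v^{k-1}).
\end{equation}
\textbf{[Correction step.]} Set
\begin{equation}\label{CS}\tag{CS}
v^k=v^{k-1}-M(v^{k-1}-L\widetilde w^k).
\end{equation}
\textbf{[Convergence condition.]}
\begin{equation}\label{CC}\tag{CC}
H:=QM^{-1}\succ0,\qquad G:=Q^T+Q-M^THM\succ0 .
\end{equation}
\end{framed}
Zhang, Xia and Li keep \eqref{CS} and \eqref{CC} and replace \eqref{PS} by
\begin{equation}\label{FPS}
0\in B(\breve w^k)+F(\widetilde w^k)+L^TQ(L\widetilde w^k-v^{k-1}),\qquad \breve w^k=(1-\tau^k)\breve w^{k-1}+\tau^k\widetilde w^k,
\end{equation}
where $\tau^0\in(0,1)$ and $1/\tau^k=1/\tau^{k-1}+1$.

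\begin{theorem}[{\cite[Section 3]{ZXL}}]\label{T:ZXL}
Suppose that \eqref{CC} holds and that the solution set is nonempty and bounded. Then the iterates of \eqref{FPS} and \eqref{CS} satisfy $\Gap(\breve w^t,w)\le O(1/t)$ for each fixed $w$, and $\|ML(\breve w^t-\breve w^{t-1})\|_H^2=O(1/t^2)$.
\end{theorem}

In \eqref{FPS} the operators $B$ and $F$ are evaluated at different points. The second estimate therefore does not produce a small element of $T(\breve w^t)$.

\begin{remark}\label{r:hpr}
The smallest KKT constant that we can extract from the literature arises as follows. Write the constraint of \eqref{P1} as $A_ix_i=z_i$, $\sum_iz_i=b$, and apply the Halpern--Peaceman--Rachford method \cite{Kim,SYZZ,ZYS} to this two-block problem with penalty $\sqrt m\beta$. The initial distance to a fixed point is at most $R/\sqrt\beta$. After $t$ sweeps, the bound of \cite{Lie} gives $\sum_i\|A_ix_i-z_i\|^2\le R^2/(\beta t^2)$. If $\lambda$ is the mean of the block multipliers, then $\Res_\beta^2\le m\beta\sum_i\|A_ix_i-z_i\|^2$. Hence $\Res_\beta\le\sqrt m\,R/t$. This is a Jacobi method: the calls in a sweep depend only on earlier sweeps.
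\end{remark}

\section{Staggered prediction-correction framework}\label{S3}
Give each block $w_j$ of $w$ a nondecreasing sequence of weights $0=c_j^0\le c_j^1\le\cdots$. The multiplier in \eqref{P1} counts as a block whose operator is zero. Put $C_k=\operatorname{Diag}(c_j^kI)$ and $D_k=C_k-C_{k-1}$. We also let the matrix $L$ vary with $k$.
\begin{framed}
\noindent\textbf{[Prediction step.]} Find $(\breve w^k,\breve g^k)$ and $(\widetilde w^k,\widetilde g^k)$ such that $\breve g_j^k\in B_j(\breve w_j^k)$ whenever $c_j^k>0$, and
\begin{gather}
C_k\breve w^k=C_{k-1}\breve w^{k-1}+D_k\widetilde w^k,\qquad C_k\breve g^k=C_{k-1}\breve g^{k-1}+D_k\widetilde g^k,\label{avg}\\
D_k\big(\widetilde g^k+F(\widetilde w^k)\big)=\big[L_k^TQ+(L_{k-1}-L_k)^TH\big](v^{k-1}-L_{k-1}\widetilde w^k).\label{SPS}\tag{SPS}
\end{gather}
\textbf{[Correction step.]} Set
\begin{equation}\label{SCS}\tag{SCS}
v^k=v^{k-1}-M(v^{k-1}-L_{k-1}\widetilde w^k)+(L_k-L_{k-1})\widetilde w^k .
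\end{equation}
\textbf{[Convergence condition.]}
\begin{gather}
H=H^T\succeq0,\qquad Q=HM,\qquad G:=Q^T+Q-M^THM\succeq0,\label{C1}\tag{SC1}\\
\|L_kw\|_H^2=\|L_0w\|_H^2+2w^TC_kKw\qquad\text{for all }w\text{ and }k.\label{C2}\tag{SC2}
\end{gather}
\end{framed}
A block with positive weight stays unchanged in any step that does not increase its weight. When the weights differ, $w^TC_kKw$ need not vanish, and \eqref{C2} stores this term in the metric. Block-dependent weights and update rates are used for ergodic gap bounds in \cite{Val,ZJ}. The first relation in \eqref{avg} is a blockwise form of the extrapolation in \cite{ZXL}.

\subsection{Non-ergodic rate of the primal-dual gap}
\begin{lemma}\label{L1}
Under \eqref{C1}--\eqref{C2}, for every $w$,
\[
2(\widetilde w^k-w)^TD_k\big(\widetilde g^k+F(w)\big)\le\|v^{k-1}-L_{k-1}w\|_H^2-\|v^k-L_kw\|_H^2 .
\]
\end{lemma}
\begin{proof}
Let $e=v^{k-1}-L_{k-1}\widetilde w^k$ and $d=\widetilde w^k-w$. By \eqref{SCS}, $v^k-L_k\widetilde w^k=(I-M)e$. Also $G=H-(I-M)^TH(I-M)$. Using \eqref{C2} and then \eqref{SPS}, the right-hand side equals
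\begin{align*}
&\|e+L_{k-1}d\|_H^2-\|(I-M)e+L_kd\|_H^2\\
&\quad=\|e\|_G^2+2d^T\big[L_k^TQ+(L_{k-1}-L_k)^TH\big]e-2d^TD_kKd\\
&\quad=\|e\|_G^2+2d^TD_k\big(\widetilde g^k+F(\widetilde w^k)-Kd\big).
\end{align*}
It remains to use $F(\widetilde w^k)-Kd=F(w)$ and $G\succeq0$.
\end{proof}

\begin{lemma}\label{L2}
Let every $B_j$ be monotone. Under \eqref{C1}--\eqref{C2}, for every $w$ and $k$,
\begin{equation}\label{main}
2(\breve w^k-w)^TC_k\big(\breve g^k+F(w)\big)\le\|v^0-L_0w\|_H^2-\|v^k-L_kw\|_H^2 .
\end{equation}
In particular, $\|v^k-L_kw^*\|_H\le R_0:=\|v^0-L_0w^*\|_H$.
\end{lemma}
\begin{proof}
Fix a block $j$ and write $c=c_j^k$, $c'=c_j^{k-1}$ and $a=c-c'$. If $a>0$, expanding with \eqref{avg} gives
\begin{align*}
&c\,(\breve w_j^k-w_j)^T(\breve g_j^k+F_j(w))-c'(\breve w_j^{k-1}-w_j)^T(\breve g_j^{k-1}+F_j(w))\\
&\quad=a\,(\widetilde w_j^k-w_j)^T(\widetilde g_j^k+F_j(w))-\frac{cc'}{a}(\breve w_j^k-\breve w_j^{k-1})^T(\breve g_j^k-\breve g_j^{k-1}).
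\end{align*}
The subtracted term is zero if $c'=0$, and is nonnegative by monotonicity otherwise. If $a=0$, the left-hand side is zero. Summing over the blocks and the steps and applying Lemma \ref{L1} gives \eqref{main}. For $w=w^*$, the left-hand side of \eqref{main} is nonnegative, because $-F_j(w^*)\in B_j(w_j^*)$ for each $j$.
\end{proof}

\begin{theorem}[Non-ergodic rate]\label{T:gap}
Assume \eqref{C1}--\eqref{C2}, and suppose that $C_N=\kappa I$ with $\kappa>0$. Then $r:=\breve g^N+F(\breve w^N)$ belongs to $T(\breve w^N)$, and
\begin{equation}\label{strong}
r^T(\breve w^N-w)\le\frac{1}{2\kappa}\|v^0-L_0w\|_H^2\qquad\text{for all }w.
\end{equation}
If $B=\partial\theta$, the same bound holds for $\Gap(\breve w^N,w)$.
\end{theorem}
\begin{proof}
Since $K$ is skew-symmetric, $r^T(\breve w^N-w)=(\breve g^N+F(w))^T(\breve w^N-w)$. Thus \eqref{main} gives \eqref{strong}. By convexity, this quantity is at least $\Gap(\breve w^N,w)$.
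\end{proof}

\subsection{Non-ergodic rate of the KKT residual}
\begin{theorem}[KKT residual]\label{T:kkt}
Under the assumptions of Theorem \ref{T:gap},
\[
\dist(0,T(\breve w^N))\le\frac{2R_0}{\kappa}\,\|L_0^THL_0\|^{1/2}.
\]
\end{theorem}
\begin{proof}
Monotonicity of $T$ gives $r^T(\breve w^N-w^*)\ge0$. Taking $w=w^*-sr$ with $s>0$ in \eqref{strong}, we obtain $\kappa\|r\|^2\le(R_0+s\|L_0r\|_H)^2/(2s)$. The infimum of the right-hand side over $s>0$ is $2R_0\|L_0r\|_H$, which is at most $2R_0\|L_0^THL_0\|^{1/2}\|r\|$.
\end{proof}

\section{Applications}
\subsection{Algorithms with equal weights for \eqref{P1} and \eqref{P2}}
Every triple $(L,Q,M)$ satisfying \eqref{CC} also satisfies \eqref{C1}. The next theorem therefore applies to all the matrices covered by Theorem \ref{T:ZXL}.

\begin{theorem}
Assume \eqref{C1}, and take $L_k=L$ and $C_k=kI$. Then for $t\ge2$ and all $w$,
\begin{gather*}
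\Gap(\breve w^t,w)\le\frac{\|v^0-Lw\|_H^2}{2t},\qquad \|ML(\breve w^t-\breve w^{t-1})\|_H^2\le\frac{16R_0^2}{t^2},\\
\dist(0,T(\breve w^t))\le\frac{2R_0}{t}\|L^THL\|^{1/2}.
\end{gather*}
\end{theorem}
\begin{proof}
Condition \eqref{C2} holds because $w^TKw=0$. The first and third bounds are thus Theorems \ref{T:gap} and \ref{T:kkt}. For the second, \eqref{SCS} gives
\[
ML(\widetilde w^k-w^*)=(v^k-Lw^*)-(I-M)(v^{k-1}-Lw^*).
\]
The $H$-seminorm of this vector is at most $2R_0$, by Lemma \ref{L2} and $G\succeq0$. The same bound holds with the average $\breve w^k$ in place of $\widetilde w^k$. Finally, $\breve w^t-\breve w^{t-1}=(\widetilde w^t-\breve w^{t-1})/t$.
\end{proof}

\begin{remark}
Let $\bar v^k$ be the mean of $v^0,\dots,v^k$. Summing \eqref{SPS} over the steps shows that the prediction amounts to solving \eqref{PS} for $\breve w^k$, with $\bar v^{k-1}$ in place of $v^{k-1}$. No new kind of subproblem arises. Summing \eqref{SCS} gives
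\[
\bar v^k=\tfrac1{k+1}v^0+\tfrac k{k+1}\big[\bar v^{k-1}-M(\bar v^{k-1}-L\breve w^k)\big].
\]
This is Halpern's iteration, and we do not claim this special case as new.
\end{remark}

\subsection{Staggered Gauss--Seidel algorithm for \eqref{P1}}\label{S42}
Fix $N\ge m$ and $\beta>0$. Step $k$ updates the block $i_k\in\{1,\dots,m\}$ with $i_k\equiv k\pmod m$. Starting from zero weights, set
\begin{equation}\label{weights}
c_{i_k}^k=h\min\{k,N-m+1\},\qquad c_j^k=c_j^{k-1}\quad(1\le j\le m,\ j\ne i_k),\qquad c_0^k=\frac1m\sum_{j=1}^mc_j^k .
\end{equation}
Here $c_0^k$ is the weight of the multiplier. Let $a_k=c_{i_k}^k-c_{i_k}^{k-1}$ and $\tau^k=a_k/c_{i_k}^k$.

\begin{lemma}\label{L:w}
For $1\le k\le N$ we have $\sum_{j=1}^m(c_j^k-c_0^k)^2\le1$, $a_k\ge h$ and $\tau^k\le m/k$. At step $N$ all weights equal $\kappa:=h(N-m+1)$.
\end{lemma}
\begin{proof}
The numbers $c_1^k/h,\dots,c_m^k/h$ are, in some order, the projections of $k,k-1,\dots,k-m+1$ onto the interval $[0,N-m+1]$. Projection does not increase pairwise distances, so it does not increase the sum of squared deviations from the mean. For $m$ consecutive integers that sum is $m(m^2-1)/12=h^{-2}$. The other claims follow from the same description and from $c_{i_k}^{k-1}=h\max\{k-m,0\}$.
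\end{proof}

We can therefore define unit vectors $\eta^k\in\R^{m+1}$, their increments $n^k$, and penalties $\mu_k$ by
\begin{gather*}
\eta^k=\Big(c_1^k-c_0^k,\ \dots,\ c_m^k-c_0^k,\ -\big[1-\textstyle\sum_{j=1}^m(c_j^k-c_0^k)^2\big]^{1/2}\Big),\\
n^k=\eta^k-\eta^{k-1},\qquad \mu_k=\frac{2\beta a_k}{\|n^k\|^2}.
\end{gather*}
Note that $n^k_{i_k}=a_k-a_k/m$, and $n^k_j=-a_k/m$ for the other $j\le m$. Hence $h/\sqrt2\le\|n^k\|\le2$.

For $v=(v_1,\dots,v_{m+1})$ with $v_j\in\R^l$, write $\langle n,v\rangle=\sum_jn_jv_j\in\R^l$ and $n\otimes\lambda=(n_1\lambda,\dots,n_{m+1}\lambda)$. The algorithm starts from
\[
v^0=(A_1x_1^0,\dots,A_mx_m^0,\lambda^0/\beta),\qquad \breve x_j^0=x_j^0,\qquad p_j^0=\lambda^0.
\]
\begin{framed}
\noindent\textbf{[Prediction step.]} With $i=i_k$, compute
\begin{equation}\label{A1}
\begin{cases}
z^k=(1-\tau^k)\big(A_i\breve x_i^{k-1}+p_i^{k-1}/\mu_k\big)+\tau^k\big(\langle n^k,v^{k-1}\rangle/a_k+b/m\big),\\[2pt]
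\breve x_i^k\in\arg\min_{x_i}\big\{f_i(x_i)+\frac{\mu_k}2\|A_ix_i-z^k\|^2\big\},\\[2pt]
p_i^k=\mu_k(z^k-A_i\breve x_i^k).
\end{cases}
\end{equation}
Leave $(\breve x_j,p_j)$ unchanged for $j\ne i$. For monotone blocks, use \eqref{call} in the second line.

\smallskip
\noindent\textbf{[Correction step.]} Set
\begin{equation}\label{A2}
\widetilde\lambda^k=\frac{p_i^k-(1-\tau^k)p_i^{k-1}}{\tau^k},\qquad v^k=v^{k-1}-n^k\otimes\widetilde\lambda^k/\beta .
\end{equation}
After step $N$, return $\breve w^N=(\breve x^N,\breve\lambda^N)$, where $\breve\lambda^N=\frac1m\sum_jp_j^N$.
\end{framed}
Each returned block $\breve x_j^N$ is the solution of its last subproblem. The quantities
\[
E_P=\|A\breve x^N-b\|=r_P(\breve w^N),\qquad E_D=\Big(\sum_j\|p_j^N-\breve\lambda^N\|^2\Big)^{1/2}\ge r_D(\breve w^N)
\]
can be computed without further calls.

\begin{theorem}\label{T:GS}
Let $R=\|w^0-w^*\|_\beta$, and let $R_x,R_\lambda\ge0$ satisfy
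\begin{equation}\label{radii}
\sum_i\|A_i(x_i^0-x_i^*)\|^2\le R_x^2,\qquad\|\lambda^0-\lambda^*\|\le R_\lambda .
\end{equation}
For convex or monotone blocks, Algorithm \eqref{A1}--\eqref{A2} has the following properties, with $\kappa=h(N-m+1)$.
\begin{itemize}
\item[\rm(1)] $\Res_\beta(\breve w^N)\le2R/\kappa$. More precisely,
\begin{equation}\label{ell}
\frac\kappa2\Big(\beta E_P^2+\frac{E_D^2}\beta\Big)\le R_xE_D+R_\lambda E_P .
\end{equation}
\item[\rm(2)] For convex blocks, $\Gap(\breve w^N,w)\le\|w-w^0\|_\beta^2/(2\kappa)$ for all $w$.
\item[\rm(3)] For $m<k\le N$ and $i=i_k$,
\[
\beta\|A_i(\breve x_i^k-\breve x_i^{k-1})\|^2+\frac1\beta\|p_i^k-p_i^{k-1}\|^2\le\frac{48m^2R^2}{h^2k^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We first show that the algorithm is an instance of the framework in the variables $u_j=A_jx_j$. The operators with graphs $\{(A_jx_j,p):A_j^Tp\in B_j(x_j)\}$ are monotone. In this proof, let $w=(u_1,\dots,u_m,\lambda)$ and $F(w)=(-\lambda,\dots,-\lambda,\sum_ju_j-b)$. The image of $w^*$ is a solution in these variables. Take
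\[
H=\beta I,\qquad M=Q=0,\qquad L_kw=(u_1,\dots,u_m,0)-\eta^k\otimes\lambda/\beta .
\]
Then $v^0=L_0w^0$ and \eqref{C1} holds. Since $\|\eta^k\|=1$,
\[
\|L_kw\|_H^2=\beta\sum_j\|u_j\|^2+\frac{\|\lambda\|^2}\beta-2\sum_j(c_j^k-c_0^k)\lambda^Tu_j=\|L_0w\|_H^2+2w^TC_kKw ,
\]
which is \eqref{C2}.

At step $k$, set $\breve u_i^k=A_i\breve x_i^k$, $\breve g_i^k=p_i^k$ and $\widetilde g_i^k=\widetilde\lambda^k$. The subproblem gives $A_i^Tp_i^k\in B_i(\breve x_i^k)$, as required. Define $\widetilde u_i^k$ and $\breve\lambda^k$ by \eqref{avg}. The multiplier components of $\breve g^k$ and $\widetilde g^k$ are zero, and $(\widetilde u_j^k,\widetilde g_j^k)$ is arbitrary for $j\ne i$. We have $\kappa\breve\lambda^N=\sum_k(a_k/m)\widetilde\lambda^k=(\kappa/m)\sum_jp_j^N$, which agrees with the returned multiplier.

Relation \eqref{SCS} is \eqref{A2}. In each $u_j$-row of \eqref{SPS}, both sides vanish. Since $\eta^k$ and $\eta^{k-1}$ are unit vectors, $(n^k)^T\eta^{k-1}=-\|n^k\|^2/2$. Therefore, for every $w$,
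\begin{equation}\label{nL}
\langle n^k,L_{k-1}w\rangle=a_k\Big(u_i-\frac1m\sum_ju_j+\frac\lambda{\mu_k}\Big).
\end{equation}
The $\lambda$-row of \eqref{SPS} reads $\frac{a_k}m(\sum_j\widetilde u_j^k-b)=\langle n^k,v^{k-1}-L_{k-1}\widetilde w^k\rangle$. By \eqref{nL}, it is equivalent to
\begin{equation}\label{row}
\widetilde u_i^k+\widetilde\lambda^k/\mu_k=\langle n^k,v^{k-1}\rangle/a_k+b/m .
\end{equation}
This follows from $\breve u_i^k+p_i^k/\mu_k=z^k$ and the definition of $z^k$. Thus Section \ref{S3} applies.

\smallskip\noindent\emph{Proof of (1).} Here $r=(p_1^N-\breve\lambda^N,\dots,p_m^N-\breve\lambda^N,A\breve x^N-b)$ and $\Lambda:=L_0^THL_0=\operatorname{Diag}(\beta I,\dots,\beta I,I/\beta)$. Put $w=w^0-\kappa\Lambda^{-1}r$ in \eqref{strong} and use $r^T(\breve w^N-w^*)\ge0$. This gives
\[
\frac\kappa2\,r^T\Lambda^{-1}r\le r^T(w^0-w^*).
\]
Since $r^T\Lambda^{-1}r=\beta E_P^2+E_D^2/\beta$, both claims follow from the Cauchy--Schwarz inequality.

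\smallskip\noindent\emph{Proof of (2).} Use \eqref{strong} with $u_j=A_jx_j$, together with $f_j(\breve x_j^N)-f_j(x_j)\le(p_j^N)^TA_j(\breve x_j^N-x_j)$.

\smallskip\noindent\emph{Proof of (3).} Let $e^k=v^k-L_kw^*$. Lemma \ref{L2} gives $\sqrt\beta\|e^k\|\le R$. From \eqref{A2}, \eqref{nL} and \eqref{row},
\[
e^{k-1}-e^k=n^k\otimes(\widetilde\lambda^k-\lambda^*)/\beta,\qquad\langle n^k,e^{k-1}+e^k\rangle=2a_k(\widetilde u_i^k-u_i^*).
\]
Using $a_k\ge h$ and $h/\sqrt2\le\|n^k\|\le2$, we get
\[
\beta\|\widetilde u_i^k-u_i^*\|^2+\|\widetilde\lambda^k-\lambda^*\|^2/\beta\le(4+8)R^2/h^2 .
\]
For $k>m$, the pair $(\breve u_i^{k-1},p_i^{k-1})$ is a convex combination of such pairs, so it obeys the same bound. Its increment at step $k$ is $\tau^k(\widetilde u_i^k-\breve u_i^{k-1},\widetilde\lambda^k-p_i^{k-1})$, and $\tau^k\le m/k$.
\end{proof}

\begin{remark}
Only the last $m-1$ steps depend on $N$, so the horizon need not be fixed at the start. For $m\le k\le N-m+1$ we have $\tau^k=m/k$ and $\mu_k=\beta\sqrt{m(m+1)/(3(m-1))}$. Without extrapolation, these steps form a frugal resolvent splitting of the kind studied in \cite{BCN,MT}.
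\end{remark}

\subsection{Separate primal and dual tolerances}
The next result shows what can be gained by choosing $\beta$ so that the two residuals are balanced. Balancing them through the penalty is an idea of He, Yang and Wang \cite{HYW}. For $R_x,R_\lambda,\eps_P,\eps_D>0$, put
\begin{equation}\label{chi}
X=R_x/\eps_P,\qquad Y=R_\lambda/\eps_D,\qquad\chi=X+Y .
\end{equation}

\begin{theorem}\label{T:tol}
Assume \eqref{radii} and run Algorithm \eqref{A1}--\eqref{A2} with $\beta=\sigma\eps_D/\eps_P$. Call $\sigma$ successful if $E_P\le\eps_P$ and $E_D\le\eps_D$.
\begin{itemize}
\item[\rm(1)] If $\kappa(\kappa-\chi)\ge XY$, then $\sigma=(\kappa^2-Y^2)/(2\kappa X)$ is successful. The condition holds whenever $\kappa\ge\frac{1+\sqrt2}2\chi$.
\item[\rm(2)] If $\kappa\ge\chi$, then some $\sigma\in[\frac12,2]$ is successful.
\item[\rm(3)] If $\kappa>\chi$, then there is a finite subset of $[\frac12,2]$, depending only on $m,N,R_x,R_\lambda,\eps_P,\eps_D$, that contains a successful $\sigma$ for every instance.
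\end{itemize}
\end{theorem}
\begin{proof}
Completing the square in $E_D$, respectively in $E_P$, in \eqref{ell} gives
\[
\kappa^2E_P^2-2\kappa R_\lambda E_P/\beta\le R_x^2,\qquad \kappa^2E_D^2-2\kappa\beta R_xE_D\le R_\lambda^2 .
\]
Each of the two quadratics has exactly one positive root. Hence
\begin{equation}\label{two}
\kappa^2-2\kappa Y/\sigma\ge X^2\ \Longrightarrow\ E_P\le\eps_P,\qquad \kappa^2-2\kappa\sigma X\ge Y^2\ \Longrightarrow\ E_D\le\eps_D .
\end{equation}

\noindent\emph{Proof of (1).} The stated $\sigma$ is positive and satisfies the second hypothesis in \eqref{two} with equality. The first hypothesis becomes $(\kappa^2-X^2)(\kappa^2-Y^2)\ge4\kappa^2XY$. This is equivalent to $(\kappa^2-XY)^2\ge\kappa^2\chi^2$, which holds by assumption. The last claim follows from $XY\le\chi^2/4$.

\smallskip\noindent\emph{Proof of (2).} We first show that $E_P$ and $E_D$ are Lipschitz in $\sigma\in[\frac12,2]$, with a constant that depends only on the data listed in (3). Subtract $A_jx_j^*$ from $A_j\breve x_j^k$, subtract $\lambda^*$ from the multipliers, and subtract $L_kw^*$ from $v^k$. By \eqref{nL}, the recursion keeps its form, now with $b=0$ and with monotone graphs through the origin.

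All operations are then linear, with coefficients smooth in $\sigma$, except the map $(z,\mu)\mapsto u=A_i\breve x_i$. For this map, monotonicity gives
\[
\|u\|\le\|z\|,\qquad \|z-u\|\le\|z\|,\qquad\|u-u'\|\le\|z-z'\|+|1-\mu'/\mu|\,\|z'-u'\| .
\]
The shifted initial values are bounded by \eqref{radii}. Induction over the $N$ steps shows that all shifted quantities are uniformly bounded and uniformly Lipschitz in $\sigma$.

The sets $\{\sigma:E_P\le\eps_P\}$ and $\{\sigma:E_D\le\eps_D\}$ are thus closed in $[\frac12,2]$. By \eqref{two} and $\kappa\ge X+Y$, the first contains $2$ and the second contains $\frac12$. They also cover the interval. Indeed, \eqref{ell} implies $\kappa E_PE_D\le R_xE_D+R_\lambda E_P$, so violating both tolerances would give $\kappa\le R_x/E_P+R_\lambda/E_D<\chi$. Since the interval is connected, the two sets intersect.

\smallskip\noindent\emph{Proof of (3).} Apply (2) with both tolerances multiplied by $\chi/\kappa<1$. By the uniform Lipschitz bound, every sufficiently fine grid contains a successful value.
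\end{proof}

The runs in (3) all use the same block order. They can therefore be carried out side by side within $N$ visits.

\section{Lower bounds for the KKT residual}\label{S5}
A \emph{deterministic method} knows $A_i$, $b$, $w^0$, the radii and the tolerances. It chooses each call $(i,\mu,z)$, and finally its output $\hat w$, as an arbitrary function of the earlier answers. Its total number of calls is at most some $q$ that does not depend on the instance or its dimension. The bounds below do not depend on $q$.

All hard instances have $A_i=I$, $b=0$ and $w^0=0$. On these instances \eqref{call} is a resolvent evaluation, so linearized subproblems and scalar proximal terms are covered as well.

We choose hidden orthogonal directions while the method runs. This is the resisting-oracle technique of Nemirovski and Yudin \cite{NY}, used for separate proximal oracles in \cite{WS}. To obtain the factor $2$, we couple the end of the resulting chain to its beginning, as the worst-case operator of \cite{PR} does for a single map. The dependence on $m$ comes from the following lemma.

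\subsection{A short path for every block order}
Let $\Delta=\{\psi\in\R^m:\psi\ge0,\ \sum_i\psi_i=1\}$. The proof starts from a periodic path that touches the facets of $\Delta$ in cyclic order. This is the generalized Fagnano billiard orbit of B\'edaride and Rao \cite{BR}. An uncrossing argument then adapts the path to any order.

\begin{lemma}\label{L:path}
For any $i_1,\dots,i_n\in\{1,\dots,m\}$ there are $\psi^1,\dots,\psi^n\in\Delta$ such that $\psi^k_{i_k}=0$ for all $k$, and $\|\psi^k-\psi^{k-1}\|\le h$ for $k\ge2$.
\end{lemma}
\begin{proof}
We use induction on $k=0,\dots,n$. Let $s(i)$ be the last $j\le k$ with $i_j=i$, or $0$ if there is none. We construct an infinite sequence $(\psi^j)_{j\ge1}$ in $\Delta$ with steps of length at most $h$, and an ordering $b_1,\dots,b_m$ of the blocks, such that
\begin{itemize}
\item[(a)] $\psi^j_{i_j}=0$ for $j\le k$;
\item[(b)] $s(b_1)\le\dots\le s(b_m)$;
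\item[(c)] $\psi^j_{b_r}=0$ whenever $j>k$ and $j\equiv k+r\pmod m$.
\end{itemize}
For $k=0$, let $\phi$ be the $m$-periodic function with $\phi(r)=6r(m-r)/(m(m^2-1))$ for $r=0,\dots,m$. Its values over one period sum to $1$, and
\[
\sum_{r=0}^{m-1}\big(\phi(r+1)-\phi(r)\big)^2=\frac{36}{m^2(m^2-1)^2}\sum_{r=0}^{m-1}(m-1-2r)^2=h^2 .
\]
So we may take $\psi_i^j=\phi(j-i)$ and $b_r=r$.

For the induction step, suppose that two blocks $i,i'$ satisfy $s(i)\le s(i')$ and $\psi_i^{k+1}=0$. To \emph{exchange} them, replace each pair $(\psi_i^j,\psi_{i'}^j)$ by
\[
\begin{cases}
(\psi_i^j,\ \psi_{i'}^j), & j\le s(i'),\\
(\max\{\psi_i^j,\psi_{i'}^j\},\ \min\{\psi_i^j,\psi_{i'}^j\}), & s(i')\le j\le k+1,\\
(\psi_{i'}^j,\ \psi_i^j), & j\ge k+1 .
\end{cases}
\]
The rules agree where their ranges overlap, because $\psi_{i'}^{s(i')}=0$ when $s(i')\ge1$, and $\psi_i^{k+1}=0$. Any two consecutive points are therefore transformed by the same rule. Each rule is a nonexpansive map of $\Delta$ into itself, so the steps still have length at most $h$. Property (a) is preserved, since $j\le k$ and $i_j\in\{i,i'\}$ imply $j\le s(i')$. After the exchange, $\psi_{i'}^{k+1}=0$.

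Now let $i_{k+1}=b_r$. By (c), $\psi_{b_1}^{k+1}=0$. By (b), we may exchange $(b_1,b_2),(b_2,b_3),\dots,(b_{r-1},b_r)$ in turn. For $j\ge k+1$, coordinate $b_r$ now holds the former values of $b_1$, and coordinates $b_1,\dots,b_{r-1}$ hold those of $b_2,\dots,b_r$. Moving $b_r$ to the end of the ordering gives (a)--(c) for $k+1$.
\end{proof}

\subsection{The hard instances}
We treat sequential and Jacobi methods together. Let $\mathcal S$ be a family of sets of blocks whose union is $\{1,\dots,m\}$. We say that $\mathcal S$ has \emph{step} $\delta>0$ if every finite sequence $S_1,S_2,\dots$ in $\mathcal S$ admits points $\psi^k\in\Delta$ that vanish on $S_k$ and satisfy $\|\psi^k-\psi^{k-1}\|\le\delta$. By Lemma \ref{L:path}, the family of singletons has step $h$.

An \emph{$N$-stage method} chooses $S_k\in\mathcal S$ at the start of stage $k=1,\dots,N$. During that stage it calls only blocks in $S_k$.

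\begin{lemma}\label{L:hard}
Let $\mathcal S$ have step $\delta$, and put $\ell=N\delta+3$. Let $\Gamma$ be a monotone affine map on $\R^2$ or the subdifferential of a finite convex function on $\R^2$. Suppose that, for a finite convex function $\varphi$ and numbers $\alpha_1,\alpha_2>0$,
\begin{equation}\label{adm}
\Gamma(s,0)=\partial\varphi(s)\times\{0\}\quad\text{for all }s,\qquad(-\alpha_2,-\alpha_2)\in\Gamma(\alpha_1,-\alpha_1).
\end{equation}
Then for every deterministic $N$-stage method there is an instance of \eqref{P1} with monotone blocks such that:
\begin{itemize}
\item[\rm(1)] some solution satisfies $\sum_i\|x_i^*\|^2\le\alpha_1^2\ell$ and $\|\lambda^*\|^2=\alpha_2^2\ell$;
\item[\rm(2)] either $r_D(\hat w)=+\infty$, or there are $s\in\R$ and $\xi\in\partial\varphi(s)$ with $r_P(\hat w)\ge|s|/\sqrt\ell$ and $r_D(\hat w)\ge|\xi|/\sqrt\ell$.
\end{itemize}
If $\Gamma$ is a subdifferential, the blocks are convex.
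\end{lemma}
\begin{proof}
\emph{The operators.} Take $l=q+N+3$. Let $\nu_1=\nu_{N+2}=3/2$ and $\nu_2=\dots=\nu_{N+1}=\delta$. Orthonormal vectors $e_1,\dots,e_{N+2}$ will be chosen below. Put
\[
y^k=\sum_{j\le k}\sqrt{\nu_j}\,e_j,\qquad y=y^{N+2},\qquad Jx=\big((y^{N+1})^Tx,\ (y-y^{N+1})^Tx\big)\in\R^2 .
\]
Then $\|y\|^2=\ell$. To the sets chosen by the method, append a set $S_{N+1}\in\mathcal S$ containing block $1$, and put $S_{N+2}=\{2,\dots,m\}$. With $I_i=\{k:i\in S_k\}$, define
\[
W_1=\operatorname{span}\{y^j-y^k:j,k\in I_1\},\qquad W_i=\operatorname{span}\{y^k:k\in I_i\}\quad(i\ge2).
\]
For a subspace $W$, let $\mathcal N_W$ be the subdifferential of the indicator function of $W^\perp$. Thus $\mathcal N_W(x)=W$ if $x\perp W$, and it is empty otherwise. The instance is
\[
B_1(x)=\mathcal N_{W_1}(x)+J^T\Gamma(Jx),\qquad B_i=\mathcal N_{W_i}\quad(i\ge2).
\]
The operator $J^T\Gamma J$ is maximal monotone with full domain, so all $B_i$ are maximal monotone. They are subdifferentials of closed proper convex functions if $\Gamma$ is a subdifferential.

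\smallskip\noindent\emph{Answering the calls.} At the start of stage $k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points $z$ used in earlier stages. After the output, choose $e_{N+1}$ and $e_{N+2}$ in the same way, and orthogonal to $\hat x_1$ as well. The dimension $l$ is large enough for this.

Let $W_i^k$ be defined like $W_i$, using only indices at most $k$. In stage $k$, answer a call $(i,\mu,z)$ with the unique $x$ such that $\mu(z-x)\in B_i^k(x)$, where
\[
B_1^k(x)=\mathcal N_{W_1^k}(x)+\partial\varphi\big((y^k)^Tx\big)\,y^k,\qquad B_i^k=\mathcal N_{W_i^k}\quad(i\ge2).
\]
This uses only what has been chosen by stage $k$.

We check that the answer is also correct for $B_i$. We have $z-x\in\operatorname{span}\{e_1,\dots,e_k\}$, and $z\perp e_j$ for $j>k$. Hence $(y^j)^Tx=(y^k)^Tx$ for all $j\ge k$. Since $k\in I_i$ and $x\perp W_i^k$, it follows that $x\perp W_i$. For $i=1$ we also have $Jx=((y^k)^Tx,0)$ and $y^k-y^{N+1}\in W_1$. By \eqref{adm}, $B_i^k(x)\subseteq B_i(x)$ in every case.

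Resolvents are single-valued. So the method, when run on the final instance, makes the same calls and returns the same $\hat w$.

\smallskip\noindent\emph{Proof of (1).} Choose $\psi^1,\dots,\psi^{N+1}$ for $S_1,\dots,S_{N+1}$ as in the definition of the step, and let $\psi^0=\psi^{N+2}=(1,0,\dots,0)$. The diameter of $\Delta$ is $\sqrt2<3/2$, so $\|\psi^j-\psi^{j-1}\|\le\nu_j$ for every $j$. Define
\[
d_i=\sum_{j=1}^{N+2}\frac{\psi_i^{j-1}-\psi_i^j}{\sqrt{\nu_j}}\,e_j .
\]
Then
\[
\sum_id_i=0,\qquad\sum_i\|d_i\|^2\le\ell,\qquad(y^k)^Td_i=\psi_i^0-\psi_i^k .
\]
Since $\psi_i^k=0$ for $k\in I_i$, the last identity gives $d_i\perp W_i$ for every $i$, and $Jd_1=(1,-1)$.

Put $x_i^*=\alpha_1d_i$ and $\lambda^*=-\alpha_2y$, so that $\sum_ix_i^*=0$. For $i\ge2$ we have $\lambda^*\in W_i=B_i(x_i^*)$. For $i=1$, \eqref{adm} gives $\lambda^*=J^T(-\alpha_2,-\alpha_2)\in B_1(x_1^*)$. This is a solution with the stated norms.

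\smallskip\noindent\emph{Proof of (2).} Suppose that $r_D(\hat w)<\infty$. The sets $B_i(\hat x_i)$ are closed, so some $p_i\in B_i(\hat x_i)$ attain the infimum defining $r_D(\hat w)$. For $i\ge2$ we have $\hat x_i\perp W_i$ and $p_i\in W_i$. Hence $y^T\hat x_i=0$ and $d_i^Tp_i=0$.

Since $\hat x_1\perp e_{N+2}$, we have $J\hat x_1=(s,0)$ with $s=y^T\hat x_1$. By \eqref{adm}, $p_1\in W_1+\xi y^{N+1}$ for some $\xi\in\partial\varphi(s)$. Therefore
\[
y^T\sum_i\hat x_i=s,\qquad\sum_id_i^T(p_i-\hat\lambda)=\xi .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Sharp KKT complexity}
\begin{theorem}[Lower bounds]\label{T:low}
Let $\beta,R>0$. For every deterministic method with at most $N$ visits, the following hold.
\begin{itemize}
\item[\rm(1)] Some instance with monotone blocks and $\|w^0-w^*\|_\beta\le R$ has
\[
\Res_\beta(\hat w)\ge\frac{2R}{hN+3}.
\]
\item[\rm(2)] Some instance with convex blocks and $\|w^0-w^*\|_\beta\le R$ has
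\[
\Res_\beta(\hat w)\ge\frac{7R}{4(hN+3)}.
\]
\item[\rm(3)] If $hN+3<\chi$, with $\chi$ as in \eqref{chi}, then some convex instance satisfying \eqref{radii} has $r_P(\hat w)>\eps_P$ or $r_D(\hat w)>\eps_D$.
\end{itemize}
For a deterministic Jacobi method with $t$ sweeps, the same statements hold with $hN$ replaced by $mh(t+1)/\sqrt3$.
\end{theorem}
\begin{proof}
A method with at most $N$ visits is an $N$-stage method for the singletons. So Lemma \ref{L:hard} applies with $\ell=hN+3$.

For $\gamma_1,\gamma_2>0$, replacing $\Gamma$ by $\gamma_2\Gamma(\cdot/\gamma_1)$ multiplies $\alpha_1$ and $s$ by $\gamma_1$, and multiplies $\alpha_2$ and $\xi$ by $\gamma_2$. In (1) and (2) it therefore suffices to treat $\beta=1$ and one value of $R$.

\smallskip\noindent\emph{Proof of (1).} Take
\[
\Gamma(s,s')=(s-2s'-2,\ s'),\qquad\varphi(s)=\tfrac12(s-2)^2,\qquad\alpha_1=\alpha_2=\tfrac12 .
\]
The linear part of $\Gamma$ has quadratic form $(s-s')^2\ge0$, and \eqref{adm} holds. We may take $R^2=\ell/2$. Then
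\[
\Res_1(\hat w)^2\ge\min_s\frac{s^2+(s-2)^2}\ell=\frac2\ell=\frac{4R^2}{\ell^2}.
\]

\noindent\emph{Proof of (2).} Suppose that a finite convex function $\varphi$ satisfies
\begin{equation}\label{cvx}
\varphi(\alpha_1)<\inf_s\{\varphi(s)+\alpha_2s\}.
\end{equation}
Let $\Gamma$ be the subdifferential of
\[
(s,s')\mapsto\max\{\varphi(s),\ \varphi(\alpha_1)-\alpha_2(s+s')\}.
\]
The first term is strictly larger on the line $s'=0$, and the second is active at $(\alpha_1,-\alpha_1)$. Hence \eqref{adm} holds.

Let $\omega(s)=\sqrt{1-s^2}$ on $[0,1]$, extended by $1$ for $s<0$ and by $0$ for $s>1$. Put $\Omega(s)=\int_0^s\omega$ and $\varphi=-\Omega$, and take $\alpha_1=\alpha_2=\alpha:=2\sqrt2/7$. The function $\varphi$ is convex. By the symmetry of the quarter disc,
\[
\inf_s\{\varphi(s)+\alpha s\}=-\int_0^1\max\{\omega-\alpha,0\}=\Omega(\alpha)-\frac\pi4 .
\]
So \eqref{cvx} says that $\Omega(\alpha)>\pi/8$. The binomial series gives $\sqrt{1-x}\ge1-x/2-x^2/7$ on $[0,1/6]$. Since $\alpha^2=8/49<1/6$,
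\[
\Omega(\alpha)\ge\alpha\Big(1-\frac{\alpha^2}6-\frac{\alpha^4}{35}\Big)>0.39275>\frac\pi8 .
\]
We may take $R=\alpha\sqrt{2\ell}=\frac47\sqrt\ell$. Since $s^2+\omega(s)^2\ge1$ for all $s$, we obtain $\Res_1(\hat w)\ge1/\sqrt\ell=7R/(4\ell)$.

\smallskip\noindent\emph{Proof of (3).} Choose $\vartheta$ with $1<\vartheta<\chi/\ell$, and put
\begin{gather*}
s_0=\vartheta\eps_P\sqrt\ell,\qquad\xi_0=\vartheta\eps_D\sqrt\ell,\qquad\varphi(s)=\xi_0\max\{s_0-s,0\},\\
\alpha_1=R_x/\sqrt\ell,\qquad\alpha_2=\min\{R_\lambda/\sqrt\ell,\ \xi_0\}.
\end{gather*}
Then $\alpha_1/s_0+\alpha_2/\xi_0>1$, and the infimum in \eqref{cvx} equals $\alpha_2s_0>0$. So \eqref{cvx} holds, and the resulting convex instance satisfies \eqref{radii}. If $\xi\in\partial\varphi(s)$, then $s\ge s_0$ or $\xi=-\xi_0$. Hence $r_P(\hat w)\ge\vartheta\eps_P$ or $r_D(\hat w)\ge\vartheta\eps_D$.

\smallskip\noindent\emph{Jacobi methods.} Let $\mathcal S$ consist of two complementary sets, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Take $\psi^k$ uniform on the complement of $S_k$. Since
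\[
\frac1{\lfloor m/2\rfloor}+\frac1{\lceil m/2\rceil}\le\frac{4m}{m^2-1}=\frac{(mh)^2}3,
\]
this family has step $mh/\sqrt3$. Now $t$ Jacobi sweeps can be performed in $t+1$ stages that alternate between the two sets. In stage $k$, the active set makes its calls of sweep $k-1$ and then its calls of sweep $k$, whenever those sweeps exist. All answers needed for these calls are then available. The proofs above apply with $\ell=mh(t+1)/\sqrt3+3$.
\end{proof}

With $N=mt$, the ratio of the convex Jacobi lower bound to the upper bound in Theorem \ref{T:GS}(1) tends to $7\sqrt3/8>1.5$. The comparison with Remark \ref{r:hpr} is therefore a separation of actual worst-case performance.

\begin{theorem}[KKT complexity]
Let $m\ge2$. Consider deterministic methods that must succeed on all instances of \eqref{P1} with the given radii, in all dimensions.
\begin{itemize}
\item[\rm(1)] For monotone blocks with $\|w^0-w^*\|_\beta\le R$, the least number $N^*$ of calls that guarantees $\Res_\beta\le\eps$ satisfies $|hN^*-2R/\eps|\le3$.
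\item[\rm(2)] For convex blocks, the corresponding number satisfies $\frac74R/\eps-3\le hN^*\le2R/\eps+3$.
\item[\rm(3)] For convex blocks satisfying \eqref{radii}, the least number $N^*$ of visits that guarantees $r_P\le\eps_P$ and $r_D\le\eps_D$ satisfies $|hN^*-R_x/\eps_P-R_\lambda/\eps_D|\le3$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem \ref{T:low}, since a method makes no more visits than calls. For the upper bounds in (1) and (2), apply Theorem \ref{T:GS} with $N=m+\lfloor2R/(h\eps)\rfloor$. For (3), apply Theorem \ref{T:tol}(3) with $N=m+\lfloor\chi/h\rfloor$ and return a successful run. In each case, use $mh\le\sqrt8<3$.
\end{proof}

\section{Conclusions}
Staggered weights preserve the two rates of the faster prediction-correction framework and give a smaller KKT bound than Halpern-accelerated ADMM. For monotone blocks, the resulting cyclic algorithm has the optimal leading constant among deterministic methods. Neither adaptive penalties nor an adaptive order can improve that constant. For convex blocks with separate tolerances, the leading constant in the number of visits is also exact.

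Two gaps remain when individual calls are counted on convex problems: a factor $8/7$ for $\Res_\beta$, and a factor of at most $(1+\sqrt2)/2$ for separate tolerances. We have not closed these gaps, and we do not know the sharp constants for randomized methods.

\end{document}
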